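\documentclass[12pt, a4paper]{article}
\usepackage{amsthm, amsfonts, amsmath, amssymb, mathrsfs}
\usepackage[left=3cm,top=3cm,right=3cm,bottom=4cm]{geometry}
\usepackage{hyperref}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\D}{\mathscr{K}}
\newcommand{\Simp}{\mathcal{S}}
\newcommand{\ed}{\stackrel{d}{=}}
\newcommand{\aas}{\stackrel{a.s.}{\longrightarrow}}
\newcommand{\dt}{\bullet}
\newcommand{\law}{\mathcal{L}}
\newcommand{\Aa}{[\mathbf{A1}]}
\newcommand{\Ab}{[\mathbf{A2}]}
\newcommand{\Ac}{[\mathbf{A3}]}
\newcommand{\ca}{[\mathbf{C1}]}
\newcommand{\cb}{[\mathbf{C2}]}
\newcommand{\vect}[1]{\boldsymbol{#1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{A short proof of McKinlay's characterisation of random walks on stochastic matrices with Dirichlet distributed limits}
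\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
McKinlay (2014) determined when the left products of i.i.d.\ $d \times d$ stochastic matrices converge a.s.\ to a matrix whose rows all equal one Dirichlet vector with positive parameters. We give a short, self-contained proof of his theorem that uses no integral transforms. Convergence follows from a telescoping sum, and the limit is identified by letting the products act directly on a vector of independent gamma variables.
\end{abstract}

\section{Introduction}\label{S_Intro}

Let $X, X(1), X(2), \ldots$ be i.i.d.\ random $d \times d$ stochastic matrices, so that their entries are non-negative and each row adds up to one. Put
\[
X(n,k) := X(n)X(n-1) \cdots X(k), \qquad n \ge k \ge 1.
\]
This note concerns the limit of the left random walk $n \mapsto X(n,1)$.

Convergence of such products was investigated by Rosenblatt \cite{Rosenblatt} and, for general non-negative matrices, by Kesten and Spitzer \cite{KestenSpitzer}. The limiting law can seldom be written down. Van Assche \cite{VanAssche} found beta limits for a family of $2 \times 2$ matrices. Chamayou and Letac \cite{ChamLetac} then treated matrices of any size with independent Dirichlet rows. Assuming that each row sum of the array of parameters equals the corresponding column sum, they established the following properties:
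\begin{itemize}
\item[{$\Aa$}] The limit $\widehat{X} := \lim_{n \to \infty} X(n,1)$ exists a.s.
\item[{$\Ab$}] With probability one, all rows of $\widehat{X}$ coincide.
\item[{$\Ac$}] The common row has a Dirichlet law (with positive parameters).
\end{itemize}
Write $\D_d$ for the set of laws of $X$ having these three properties. McKinlay \cite{McKinlay} proved that the law of $X$ lies in $\D_d$ precisely when two conditions are met: $X$ preserves the law of some vector of independent gamma variables of unit scale, and some product $X(m,1)$ has a positive chance of having only positive entries. This is Theorem~\ref{T_main} below.

The proof in \cite{McKinlay}, the only one we know of, first converts gamma invariance into Dirichlet invariance. To do so, it extends an independence theorem of E.~J.~G.~Pitman to random functions by means of Laplace transforms. It then takes logarithms and cancels a characteristic function, using the absence of zeros of the complex gamma function. The same technique reappears for $d=2$ in \cite{McKinlay2}. Convergence of the products and uniqueness of the invariant law are obtained from Proposition~2.2 of \cite{ChamLetac} and its proof.

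We show that the conversion can be skipped. Suppose that $X$ preserves the law of a gamma vector $\vect{V}$ independent of the matrices, and that all rows of $X(n,1)$ tend to $\vect{W}$. Then
\[
\vect{V} \ed \vect{V}X(n,1) \aas (V_1 + \cdots + V_d)\,\vect{W}.
\]
Dividing by the sum of the coordinates shows that $\vect{W}$ has the law of a normalised gamma vector, which is Dirichlet. The argument can be reversed, and the convergence it needs follows from one telescoping inequality. We prove every step, taking no result from \cite{ChamLetac} or \cite{McKinlay} for granted.

The tools are classical, and our contribution is the shorter route through them. Following the smallest and largest entries of a column is an idea going back to Markov; see \cite{Seneta} for the general theory of backward products, and \cite{Stenflo} for an approach through random maps. Lemma~\ref{L_fix} adapts Letac's principle for backward iterations \cite{Letac, ChamLetac2} to a limit that remembers the total mass of the starting point. Lemma~\ref{L_conv}, together with Lemma~\ref{L_fix} for vectors in the simplex, is the statement of Proposition~1 in \cite{McKinlay}. Multiplying a Dirichlet vector by an independent gamma variable is a standard device, surveyed in \cite[Section~5.4]{Pitman}.

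Section~\ref{S_Results} states the characterisation and the conversion theorem of \cite{McKinlay}. Section~\ref{S_Proofs} proves each in its original generality, without using the other. Section~\ref{S_App} recovers the Chamayou--Letac example and gives an application to random exchange models.

\section{Notation and Main Results}\label{S_Results}

Vectors are rows. We put $\vect{e} := (1, \ldots, 1) \in \reals^d$ and write $u_{\dt}$ for the sum of the coordinates of $\vect{u}$. The simplex $\Simp_d$ consists of the $\vect{u} \in [0,\infty)^d$ with $u_{\dt}=1$. A vector or matrix is \emph{positive} if each of its entries belongs to $\reals_+ := (0,\infty)$. The law of $Z$ is $\law(Z)$, and $\ed$ stands for equality of laws.

For $a>0$, let $\Gamma_a$ be the law on $\reals_+$ with density proportional to $x^{a-1}e^{-x}$. For $\vect{t} \in \reals_+^d$, put $G_{\vect{t}} := \Gamma_{t_1} \otimes \cdots \otimes \Gamma_{t_d}$. The Dirichlet law $D_{\vect{t}}$ is the probability measure on $\Simp_d$ proportional to $\prod_{i=1}^d y_i^{t_i-1}\, dy_1 \cdots dy_{d-1}$ (the unit mass at $1$ if $d=1$).

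The characterisation involves two conditions.
\begin{itemize}
\item[{$\ca$}] For some $\vect{t} \in \reals_+^d$ one has $\vect{V}X \ed \vect{V}$, where $\vect{V} \sim G_{\vect{t}}$ is independent of $X$.
\item[{$\cb$}] For some $m \ge 1$ one has $\pr(X(m,1) \text{ is positive}) > 0$.
\end{itemize}

\begin{theorem}[{\cite[Theorem 4]{McKinlay}}]\label{T_main}
Let $X$ be a random $d \times d$ stochastic matrix.
\begin{itemize}
\item[\emph{(i)}] One has $\law(X) \in \D_d$ iff $X$ satisfies both $\ca$ and $\cb$.
\item[\emph{(ii)}] In that case the common row $\vect{W}$ of $\widehat{X}$ has law $D_{\vect{t}}$, with $\vect{t}$ as in $\ca$. Moreover, a random vector $\vect{Y} \in \Simp_d$ independent of $X$ solves $\vect{Y}X \ed \vect{Y}$ iff $\vect{Y} \ed \vect{W}$.
\end{itemize}
\end{theorem}

The conversion theorem is no longer needed for Theorem~\ref{T_main}. We include it because it also covers rectangular matrices that are not assumed stochastic, and because it too has a proof of a few lines.

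\begin{theorem}[{\cite[Theorem 3]{McKinlay}}]\label{T_conv}
Let $X$ be a random $r \times c$ matrix with non-negative entries, and let $\vect{t} \in \reals_+^r$ and $\vect{s} \in \reals_+^c$ satisfy $t_{\dt} = s_{\dt}$. If each of $\vect{Y} \sim D_{\vect{t}}$ and $\vect{V} \sim G_{\vect{t}}$ is independent of $X$, then the relations $\vect{Y}X \sim D_{\vect{s}}$ and $\vect{V}X \sim G_{\vect{s}}$ are equivalent.
\end{theorem}

Both proofs use the familiar link between the two families of laws:
\begin{equation}\label{e_GD}
\vect{V} \sim G_{\vect{t}} \quad \text{iff} \quad (V_{\dt},\, \vect{V}/V_{\dt}) \sim \Gamma_{t_{\dt}} \otimes D_{\vect{t}}.
\end{equation}
To verify it, substitute $\vect{v} = x\vect{y}$ with $x>0$ and $\vect{y} \in \Simp_d$. The Jacobian is $x^{d-1}$, so
\[
\prod_{i=1}^d v_i^{t_i-1}e^{-v_i}\,dv_i
= \bigl(x^{t_{\dt}-1}e^{-x}\,dx\bigr) \Bigl(\prod_{i=1}^d y_i^{t_i-1}\Bigr)\, dy_1 \cdots dy_{d-1}.
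\]

\section{Proofs}\label{S_Proofs}

\begin{lemma}\label{L_conv}
Under $\cb$, there is a random vector $\vect{W} \in \Simp_d$ such that
\begin{equation}\label{e_lim}
X(n,1) \aas \vect{e}^T \vect{W} \quad \text{as } n \to \infty.
\end{equation}
\end{lemma}

\begin{proof}
Fix $j$, and let $a_n$ and $b_n$ be the smallest and largest entries in column $j$ of $X(n,1)$. Left multiplication by a stochastic matrix replaces the entries of a column by weighted averages of them. Hence $a_n \uparrow a$ and $b_n \downarrow b$, where $0 \le a \le b \le 1$.

Take $m$ from $\cb$, and let $\varepsilon_n$ be the smallest entry of $X(n+m,n+1)$. In each average leading from time $n$ to time $n+m$, an entry equal to $b_n$ receives weight at least $\varepsilon_n$, and no entry is below $a_n$. Therefore
\[
a_{n+m} - a_n \ge \varepsilon_n (b_n - a_n) \ge \varepsilon_n (b-a).
\]
Summing over $n = m, 2m, \ldots, Nm$ gives
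\[
1 \ge (b-a)(\varepsilon_m + \varepsilon_{2m} + \cdots + \varepsilon_{Nm}).
\]
The summands come from disjoint blocks of matrices, so they are i.i.d., and their mean is positive by $\cb$. Their sum thus tends to infinity a.s., forcing $a=b$. So the whole column converges a.s.\ to $W_j := a$, and $\vect{W} \in \Simp_d$ because $\Simp_d$ is closed.
\end{proof}

The next lemma describes the invariant laws on all of $\reals^d$, so that it applies to gamma vectors and to vectors in the simplex alike.

\begin{lemma}\label{L_fix}
Assume \eqref{e_lim}, and let the random vector $\vect{U} \in \reals^d$ be independent of $(X, X(1), X(2), \ldots)$. Then
\[
\vect{U}X \ed \vect{U} \quad \text{iff} \quad \vect{U} \ed U_{\dt}\vect{W}.
\]
\end{lemma}

\begin{proof}
If $\vect{U}X \ed \vect{U}$, then independence and induction give $\vect{U}X(n,1) \ed \vect{U}$ for every $n$. Since $\vect{U}X(n,1) \aas \vect{U}\vect{e}^T\vect{W} = U_{\dt}\vect{W}$, we get $\vect{U} \ed U_{\dt}\vect{W}$.

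For the converse, let $n \to \infty$ in $X(n,1)X \ed X(n+1,1)$ to see that $\vect{W}X \ed \vect{W}$. As $\vect{U}$, $\vect{W}$ and $X$ are independent, $\vect{U} \ed U_{\dt}\vect{W}$ now implies
\[
\vect{U}X \ed U_{\dt}\vect{W}X \ed U_{\dt}\vect{W} \ed \vect{U}. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{T_main}]
If $\law(X) \in \D_d$, then $\widehat{X}$ is a.s.\ positive, so a.s.\ some $X(m,1)$ is positive. There are only countably many $m$, and $\cb$ follows.

We may therefore assume $\cb$ throughout. By Lemma~\ref{L_conv}, properties $\Aa$ and $\Ab$ hold, with common row $\vect{W}$. For any $\vect{t} \in \reals_+^d$ and $\vect{V} \sim G_{\vect{t}}$ independent of all the matrices,
\[
\vect{V}X \ed \vect{V}
\quad \Longleftrightarrow \quad
\vect{V} \ed V_{\dt}\vect{W}
\quad \Longleftrightarrow \quad
\vect{W} \sim D_{\vect{t}}.
\]
The first equivalence is Lemma~\ref{L_fix}. The second is \eqref{e_GD} applied to $V_{\dt}\vect{W}$, whose coordinate sum $V_{\dt} \sim \Gamma_{t_{\dt}}$ is independent of its normalisation $\vect{W}$. Thus $\ca$ is equivalent to $\Ac$, with the same $\vect{t}$. This proves (i) and the first assertion of (ii).

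For the remaining assertion we may take $\vect{Y}$ independent of all the matrices. It is then Lemma~\ref{L_fix} with $\vect{U} = \vect{Y}$, since $Y_{\dt}=1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T_conv}]
Only the laws of the pairs $(\vect{Y},X)$ and $(\vect{V},X)$ matter. By \eqref{e_GD} we may thus take $\vect{V} = S\vect{Y}$, where $S \sim \Gamma_{t_{\dt}} = \Gamma_{s_{\dt}}$, $\vect{Y}$ and $X$ are independent. If $\vect{Y}X \sim D_{\vect{s}}$, then $\vect{V}X = S(\vect{Y}X) \sim G_{\vect{s}}$ by \eqref{e_GD}.

Conversely, let $\vect{V}X \sim G_{\vect{s}}$. The variable $R := (\vect{Y}X)_{\dt} \ge 0$ is independent of $S$, and $SR = (\vect{V}X)_{\dt} \ed S$. Hence $\ex S^k\, \ex R^k = \ex S^k \in (0,\infty)$ for $k=1,2$. So $\ex R = \ex R^2 = 1$, which means that $R=1$ a.s. Consequently $\vect{Y}X = \vect{V}X/(\vect{V}X)_{\dt}$ a.s., and this vector has law $D_{\vect{s}}$ by \eqref{e_GD}.
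\end{proof}

\section{Examples and Applications}\label{S_App}

\subsection{Independent Dirichlet rows}

The result of \cite{ChamLetac} quoted in the introduction follows from Theorem~\ref{T_main} by the usual gamma construction (cf.\ \cite[Section~2]{McKinlay}). Let $(\alpha_{i,j})$ be a positive $d \times d$ matrix whose $i$th row and $i$th column both add up to $t_i$, for every $i$. Take independent $Z_{i,j} \sim \Gamma_{\alpha_{i,j}}$, and set $V_i := \sum_j Z_{i,j}$ and $X_{i,j} := Z_{i,j}/V_i$.

By \eqref{e_GD}, the rows of $X$ are independent with laws $D_{(\alpha_{i,1}, \ldots, \alpha_{i,d})}$, and $\vect{V} \sim G_{\vect{t}}$ is independent of $X$. The coordinates of $\vect{V}X$ are the column sums of $(Z_{i,j})$, so $\vect{V}X \sim G_{\vect{t}}$ as well. This is $\ca$, and $\cb$ holds with $m=1$. Hence $\law(X) \in \D_d$ and $\vect{W} \sim D_{\vect{t}}$.

\subsection{Random exchange models}

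The Markov chain
\begin{equation}\label{e_chain}
\vect{q}(n) := \vect{q}(n-1)X(n), \qquad n \ge 1,
\end{equation}
on $[0,\infty)^d$ describes $d$ agents who repeatedly redistribute a conserved commodity. Under $\cb$, our two lemmas give all of its stationary laws: they are the laws of $S\vect{W}$ with $S \ge 0$ independent of $\vect{W}$. A related description for a two-agent model is given in \cite[Theorem~3.2]{CRR}.

This also explains why gamma laws appear in $\ca$. Lukacs' theorem \cite{Lukacs} states that if $\eta_1$ and $\eta_2$ are independent, positive and non-degenerate, and $\eta_1/(\eta_1+\eta_2)$ is independent of $\eta_1+\eta_2$, then $\eta_1$ and $\eta_2$ have gamma laws with the same scale. We use it much as \cite[Theorem~4.3]{GKS} does for reversible product measures of energy exchange models.

\begin{corollary}
Let $d \ge 2$ and assume $\cb$. Then $\law(X) \in \D_d$ iff the chain \eqref{e_chain} has a stationary law under which the coordinates are independent, positive and non-degenerate.
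\end{corollary}

\begin{proof}
If $\law(X) \in \D_d$, then Theorem~\ref{T_main} provides such a law, namely $G_{\vect{t}}$. Conversely, let $\vect{U}$ have such a law and be independent of the matrices. By Lemmas~\ref{L_conv} and~\ref{L_fix}, $(U_{\dt}, \vect{U}/U_{\dt}) \ed (U_{\dt}, \vect{W})$, so $\vect{U}/U_{\dt}$ is independent of $U_{\dt}$. Apply Lukacs' theorem to $U_i$ and $U_{\dt} - U_i$. It shows that $U_{\dt}$ has a gamma law, of scale $\theta$ say, and that each $U_i$ has a gamma law of the same scale. Thus $\vect{U}/\theta \sim G_{\vect{t}}$ for some $\vect{t} \in \reals_+^d$. This law is stationary by linearity, so $\ca$ holds and Theorem~\ref{T_main} applies.
\end{proof}

\end{document}
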